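\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,natbib,amsfonts,amsthm}
\usepackage[english]{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Stopping of Spectrally Negative Jump Diffusions:\\ When Threshold Rules Survive the Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the discounted optimal stopping of a nondegenerate linear diffusion to which state dependent downward jumps of finite variation have been added. The coefficients are continuous and the boundaries unattainable. The payoff is continuous, nondecreasing, and such that threshold rules are optimal without the jumps over a range of discount rates. We show that the jump diffusion has a smooth increasing fundamental solution, which defines a state dependent implied discount rate. The value equals the best payoff from a threshold rule, for all such payoffs, if and only if this rate is nondecreasing. If the rate never falls by more than a factor $p>1$, the value exceeds that payoff by a factor of at most $1+(p-1)p^{-p/(p-1)}$, and this constant is best possible for every $p$. We also give sufficient conditions on the coefficients for the rate to be nondecreasing. These results correct and extend the representation theorem of Alvarez, Matom\"aki and Rakkolainen (arXiv:1302.4181).
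\end{abstract}

\section{Introduction}

The holder of a perpetual American option or of an irreversible investment opportunity has to decide when to exercise, and the value of either claim is that of an optimal stopping problem (see \citet{DP}). In applications one hopes that the solution is a threshold rule, under which the claim is exercised as soon as the underlying state is high enough. The problem then reduces to the choice of a single number.

For a linear diffusion it is well understood when this happens. The question can be settled by Martin boundary theory (\citet{Sal}), by dividing the payoff by a suitable martingale (\citet{BL}), by the concave characterization of excessive functions (\citet{DK}), or by optimizing directly over the boundary (\citet{Al}). Whenever an upper threshold is optimal, the value is
\begin{equation}\label{eq:intro}
\psi(x)\sup_{y\geq x}\frac{g(y)}{\psi(y)},
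\end{equation}
where $g$ is the payoff and $\psi$ is the increasing fundamental solution.

Sudden losses require a model with jumps, and here the most complete results concern L\'evy processes; see, for example, \citet{Mor} and \citet{Sur}. Increasing log-concave payoffs have one-sided solutions, as was shown by \citet{HLY} in the spectrally negative case and by \citet{LY} in general. \citet{LZ} allow random discounting, and \citet{EK} construct solutions with several continuation intervals for spectrally negative L\'evy processes. For state dependent dynamics there are verification theorems based on Green kernels and on expected suprema (\citet{MS}, \citet{CST}, \citet{CM}). Increasing excessive functions and scale functions of Markov processes without positive jumps are studied by \citet{CPT} and \citet{Nob}. The hypotheses of the verification theorems involve potential theoretic objects of the jump process itself, which are seldom known when the coefficients depend on the state.

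\citet{AMR} proposed to check the hypotheses on the diffusion that remains when the jumps are removed. Their main result, Theorem 4.1, concerns downward jumps of finite intensity $\lambda$. It assumes sign conditions which make threshold rules optimal for that diffusion at the discount rates between $r$ and $r+\lambda$. It also assumes that a smooth $\psi$ exists for the jump diffusion, and that one of two further conditions holds. Its conclusion is that \eqref{eq:intro} is the value for the jump diffusion at rate $r$. The existence of $\psi$ is left as an open question. (All our references to that paper are to its arXiv version, which we have not compared with the journal version.)

The aim of this study is to determine exactly how far this transfer from the diffusion to the jump diffusion is valid. We assume continuous coefficients, positive volatility, unattainable boundaries, and downward jumps of finite variation, whose intensity may be infinite. The payoff is continuous and nondecreasing. Instead of smoothness and sign conditions, we only ask that threshold rules be optimal for the diffusion at the relevant discount rates. We call such payoffs admissible.

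We first prove that a smooth $\psi$ always exists in this setting. At each state $x$ there is then a unique discount rate $\Theta(x)$ at which the fundamental solution of the diffusion has the same logarithmic derivative as $\psi$. Our main theorem states that \eqref{eq:intro} is the value for every admissible payoff if and only if $\Theta$ is nondecreasing. It also covers the processes for which $\Theta$ is not monotone. If $p=\sup_{x\leq y}\Theta(x)/\Theta(y)\in(1,\infty)$, the value for an admissible payoff is at most $1+(p-1)p^{-p/(p-1)}$ times \eqref{eq:intro}, and no smaller function of $p$ will do. In particular, the relative error of \eqref{eq:intro} never exceeds $\lambda/(er)$.

Monotonicity of $\Theta$ can often be verified without computing $\psi$. It holds if the diffusion needs more time, in the sense of Laplace transforms, to recover from a jump that occurs at a higher state. This covers Ornstein--Uhlenbeck dynamics with additive losses, and logistic and square root dynamics with proportional losses. In the other direction, we give an example with a linear payoff which satisfies every hypothesis of Theorem 4.1 of \citet{AMR}, including both of its alternative conditions, and in which \eqref{eq:intro} is not the value. Those two conditions therefore have to be replaced rather than weakened.

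The idea of absorbing jump risk into the discount rate is due to \citet{AR} and appears in Corollary 4.2 of \citet{AMR}, where the adjusted rate is one number attached to the optimal threshold. We treat it as a function of the state. Our proof dominates the payoff by a family of superharmonic functions, much as a log-concave payoff is dominated by its tangent exponentials. The new step is the construction of this family for state dependent jumps in Lemma \ref{lem:key}.

The paper proceeds as follows. Section 2 describes the model. Section 3 constructs the fundamental solution, the implied discount rate and the superharmonic functions. Section 4 contains the representation theorem and the proof that its constant is sharp. Section 5 gives conditions for monotonicity, Section 6 presents examples, and Section 7 concludes.

\section{The Model and Standing Assumptions}

On a filtered probability space satisfying the usual conditions, let $W$ be a Wiener process and $N$ an independent Poisson random measure on $\mathbb{R}_+\times\mathcal{S}$ with intensity $dt\,\nu(dz)$. The measure $\nu$ is $\sigma$-finite, with total mass $\lambda\in(0,\infty]$. On $\I=(a,b)\subseteq\mathbb{R}$ we consider the jump diffusion
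\begin{equation}\label{eq:X}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+\int_{\mathcal{S}}\gamma(X_{t-},z)\,N(dt,dz)
\end{equation}
and the associated diffusion
\begin{equation}\label{eq:Xtilde}
d\tilde X_t=\mu(\tilde X_t)\,dt+\sigma(\tilde X_t)\,dW_t .
\end{equation}
The following assumptions are in force throughout.
\begin{description}
\item[(B1)] The functions $\mu$ and $\sigma$ are continuous, $\sigma>0$, and $\gamma$ is measurable with $a-x<\gamma(x,z)\leq0$.
\item[(B2)] For every $x\in\I$, $j(x):=\int 1\wedge|\gamma(x,z)|\,\nu(dz)$ is finite, and $\int 1\wedge|\gamma(y,z)-\gamma(x,z)|\,\nu(dz)\to0$ as $y\to x$.
\item[(B3)] For every initial state, \eqref{eq:X} and \eqref{eq:Xtilde} have (possibly weak) solutions whose paths stay in a compact subset of $\I$ on every bounded time interval.
\end{description}
Thus $j$ is continuous, and each boundary of $\tilde X$ is natural or entrance. The model of \citet{AMR} with Lipschitz coefficients is a special case in which $\lambda<\infty$ and the boundaries are natural. Our $\mu$ is their $\tilde\alpha$.

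Fix $r>0$ and put
\[
\A f=\tfrac12\sigma^2f''+\mu f',\qquad
(\G_rf)(x)=(\A f)(x)-rf(x)+\int_{\mathcal{S}}\{f(x+\gamma(x,z))-f(x)\}\,\nu(dz).
\]
A \emph{payoff} is a continuous nondecreasing function $g:\I\to\mathbb{R}$ which is positive somewhere. We study
\[
V(x)=\sup_\tau\E_x[e^{-r\tau}g^+(X_\tau)],\qquad
\tilde V_\theta(x)=\sup_\tau\E_x[e^{-\theta\tau}g^+(\tilde X_\tau)],
\]
where the suprema are over all stopping times and nothing is paid on $\{\tau=\infty\}$. Since one may refrain from stopping, the use of $g^+$ in place of $g$ does not affect these values. We write $\tau_y=\inf\{t\geq0:X_t\geq y\}$ and define $\tilde\tau_y$ in the same way for $\tilde X$.

We call a payoff \emph{admissible} if there is a $\theta_0\in[r,r+\lambda)$ with the following two properties.
\begin{itemize}
\item For each $\theta\in\Lambda:=(\theta_0,r+\lambda)$ there is an $x_\theta\in\I$ such that $\tilde\tau_{x_\theta}$ attains $\tilde V_\theta(x)$ for all $x\in\I$.
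\item Either $\theta_0=r$, or $x_\theta\to b$ as $\theta\downarrow\theta_0$.
\end{itemize}
The main case is $\theta_0=r$. The other case allows the problem without jumps to have infinite value at rate $r$, as happens for a call on a geometric Brownian motion with growth rate $\theta_0>r$. Admissibility does not involve $\gamma$.

For comparison, \citet{AMR} impose the following condition, with $\lambda<\infty$.
\begin{description}
\item[(S)] The payoff has exactly one zero $x_0$. It is $C^2$ outside a finite set $\mathcal{N}$, where its one-sided first and second derivatives are finite. For every $\theta\in[r,r+\lambda]$ there is an $\hat x_\theta\in(x_0,b)$ such that, outside $\mathcal{N}$, the function $\A g-\theta g$ is positive below $\hat x_\theta$ and negative above it. The kinks of $g$ are convex in $(x_0,\hat x_\theta)$ and concave in $(\hat x_\theta,b)$, and $\mathcal{N}\cap(\hat x_{r+\lambda},\hat x_r)=\emptyset$.
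\end{description}
For natural boundaries, their Lemma 3.4, applied with $\theta>r$, states that such a payoff is admissible with $\theta_0=r$. Our proofs do not use this inclusion.

We shall repeatedly use the following standard verification argument.

\begin{lemma}\label{lem:ver}
Let $f\in C^1(\I)$ be nonnegative and nondecreasing, with $f'$ locally Lipschitz. If $\G_rf\leq0$ almost everywhere, then $\E_x[e^{-r\tau}f(X_\tau)]\leq f(x)$ for every stopping time $\tau$. If $\G_rf=0$ almost everywhere, then equality holds whenever $x\leq y$ and $\tau\leq\tau_y$. The same statements hold for $\tilde X$, a rate $\theta>0$ and the operator $\A-\theta$.
\end{lemma}

\begin{proof}
For $x$ in a compact set, $|f(x+\gamma(x,z))-f(x)|$ is at most a constant times $1\wedge|\gamma(x,z)|$. The integral in $\G_rf$ is therefore locally bounded. It\^o's formula is valid for functions with absolutely continuous derivative (\citet{Pro}, Theorem IV.71). It shows that $e^{-rt}f(X_t)-\int_0^te^{-rs}(\G_rf)(X_s)\,ds$ is a local martingale. Since $\sigma>0$, the occupation times formula shows that $X$ spends no time in a given Lebesgue null set. In the first case $e^{-rt}f(X_t)$ is thus a nonnegative supermartingale. In the second case it is a local martingale, bounded by $e^{-rt}f(y)$ up to time $\tau_y$ because $X$ has no positive jumps. Optional sampling gives both claims. For $\tilde X$ take $\gamma=0$.
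\end{proof}

\section{The Implied Discount Rate}

We begin with some classical facts about $\tilde X$ (see \citet{IM}, Section 4.6, or \citet{BS}, Chapter II). If $k$ is continuous and $\inf k>0$, then $\A\phi=k\phi$ has a positive $C^2$ solution with $\phi'>0$, unique up to a constant factor. Its logarithmic derivative $u[k]=\phi'/\phi$ satisfies
\begin{equation}\label{eq:FK}
\int_y^xu[k](s)\,ds=-\log\E_y\Big[\exp\Big(-\int_0^{\tilde\tau_x}k(\tilde X_t)\,dt\Big)\Big],\qquad y\leq x .
\end{equation}
For a constant $k=\theta$ we denote this solution by $\tilde\psi_\theta$, normalized to equal one at a fixed point, and write $u_\theta=\tilde\psi_\theta'/\tilde\psi_\theta$. There is also a positive, strictly decreasing solution $\tilde\varphi_\theta$, and $\tilde\varphi_\theta(a+)=\infty$ because $a$ is unattainable. The scale density is $S'(x)=\exp(-\int^x2\mu/\sigma^2)$.

It is convenient to work with logarithmic derivatives. For $v\geq0$ put
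\[
\R v=\tfrac12\sigma^2(v'+v^2)+\mu v,\qquad
(\K v)(x)=\int_{\mathcal{S}}\Big\{1-\exp\Big(-\int_{x+\gamma(x,z)}^xv(s)\,ds\Big)\Big\}\,\nu(dz).
\]
Then $\R u[k]=k$, and
\begin{equation}\label{eq:log}
\G_rf=(\R v-r-\K v)f\qquad\text{whenever }f>0\text{ and }f'/f=v .
\end{equation}
The number $(\K v)(x)$ is a nondecreasing function of the restriction of $v$ to $(a,x]$. By the concavity of $1-e^{-s}$,
\begin{equation}\label{eq:Kconc}
\K(tv)\geq t\,\K v\qquad\text{for constants }t\in[0,1].
\end{equation}
If $v\leq M$ on $[x-\delta,x]$ with $\delta\leq1$, then the integrand of $(\K v)(x)$ is at most $(M+1/\delta)(1\wedge|\gamma(x,z)|)$, so that
\begin{equation}\label{eq:Kbound}
(\K v)(x)\leq(M+1/\delta)\,j(x).
\end{equation}
For continuous $v$ we thus have $0\leq\K v<\lambda$, and $\K v$ is continuous. Indeed, by (B2) every sequence $x_n\to x$ has a subsequence along which $\sum_n1\wedge|\gamma(x_n,\cdot)-\gamma(x,\cdot)|$ is $\nu$-integrable, and dominated convergence applies along that subsequence.

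\begin{lemma}\label{lem:u}
\begin{enumerate}
\item[(A)] If $k_1\leq k_2$ on $(a,x]$, then $u[k_1](x)\leq u[k_2](x)$.
\item[(B)] For each $x$, the function $\theta\mapsto u_\theta(x)$ is concave, strictly increasing and unbounded on $(0,\infty)$. Hence $u_\theta/\theta$ and, for every $p\geq1$, $(u_{p\theta}-u_\theta)/\theta$ are nonincreasing in $\theta$.
\item[(C)] The function $(\theta,x)\mapsto u_\theta(x)$ is locally Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:FK} is nondecreasing in the restriction of $k$ to $(a,x]$, and it is concave in $k$ by H\"older's inequality. Dividing by $x-y$ and letting $y\uparrow x$ gives (A) and the concavity in (B).

The equation $\R u_\theta=\theta$ implies $(S'/u_\theta)'\leq S'$. If $u_\theta(x)$ were bounded in $\theta$, then $u_\theta$ would therefore be bounded uniformly in $\theta$ on some interval $[y,x]$ with $y<x$. This contradicts \eqref{eq:FK}, since $\E_y[e^{-\theta\tilde\tau_x}]\to0$ as $\theta\to\infty$. A nondecreasing, concave and unbounded function is strictly increasing. The last claim in (B) follows from positivity and the monotonicity of chord slopes.

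Finally, the slopes of $\theta\mapsto u_\theta(x)$ on $[\theta_1,\infty)$ are at most $u_{\theta_1}(x)/\theta_1$, and $\R u_\theta=\theta$ bounds $u_\theta'$ locally uniformly in $(\theta,x)$. This proves (C).
\end{proof}

We now construct the fundamental solution of the jump diffusion by monotone iteration.

\begin{theorem}\label{thm:psi}
Under {\rm(B1)--(B3)} the equation $\G_r\psi=0$ has a positive solution $\psi\in C^2(\I)$ with $\psi'>0$. It is unique up to a constant factor, and
\begin{equation}\label{eq:Laplace}
\E_x[e^{-r\tau_y}]=\frac{\psi(x)}{\psi(y)},\qquad x\leq y .
\end{equation}
The function $u=\psi'/\psi$ satisfies $u\geq u_r$, and $u<u_{r+\lambda}$ if $\lambda<\infty$.
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{eq:iter}
k_0=r,\qquad v_n=u[k_n],\qquad k_{n+1}=r+\K v_n .
\end{equation}
By Lemma \ref{lem:u}(A) and induction, both sequences are nondecreasing in $n$. In particular,
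\begin{equation}\label{eq:sub}
\R v_n=k_n\leq r+\K v_n .
\end{equation}
Let $[c,d]\subset\I$ with $0<d-c\leq1$. Let $M$ be the maximum of $(y-c)v_n(y)$ over $[c,d]$, attained at $x=c+\delta$ with $\delta\in(0,1]$. Then $v_n(x)=M/\delta$ and $v_n'(x)\geq-M/\delta^2$, while $v_n\leq2M/\delta$ on $[x-\delta/2,x]$. Multiplying \eqref{eq:sub} at $x$ by $\delta^2$ and using \eqref{eq:Kbound} gives
\[
\tfrac12\sigma^2(x)(M^2-M)\leq|\mu(x)|M+r+2(M+1)j(x).
\]
Hence $M$ is bounded independently of $n$, and the $v_n$ are locally uniformly bounded. So are the $k_n$, by \eqref{eq:Kbound}, and the $v_n'$, since $\R v_n=k_n$. Thus $v_n$ increases to a locally Lipschitz function $u\geq u_r$, and $k_n$ increases to the continuous function $r+\K u$. Passing to the limit in the integrated form of $\R v_n=k_n$ shows that $u\in C^1(\I)$ and
\begin{equation}\label{eq:Ric}
\R u=r+\K u .
\end{equation}
By \eqref{eq:log}, $\psi=\exp\int u$ is the required solution. Lemma \ref{lem:ver} gives \eqref{eq:Laplace} for every such solution, and uniqueness follows.

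If $\lambda<\infty$, then $k_n\leq r+\lambda$ and so $u\leq u_{r+\lambda}$. At a point of equality the derivatives would agree as well, and \eqref{eq:Ric} would give $\K u=\lambda$ there, which is impossible.
\end{proof}

Theorem \ref{thm:psi} shows that assumption (A1) of \citet{AMR}, the existence of a smooth increasing solution, is automatic in our setting. By Lemma \ref{lem:u}(B), for every $x$ there is a unique $\Theta(x)\in[r,r+\lambda)$ such that
\begin{equation}\label{eq:Theta}
u_{\Theta(x)}(x)=u(x).
\end{equation}
We call $\Theta$ the \emph{implied discount rate}. Waiting for a marginal rise from $x$ costs as much under $X$ at rate $r$ as it does under $\tilde X$ at rate $\Theta(x)$. We also put
\begin{equation}\label{eq:p}
\eta(x)=\inf_{y\geq x}\Theta(y),\qquad
p=\sup_{x\in\I}\frac{\Theta(x)}{\eta(x)}=\sup_{x\leq y}\frac{\Theta(x)}{\Theta(y)} .
\end{equation}
Then $1\leq p\leq1+\lambda/r$, and $p=1$ exactly when $\Theta$ is nondecreasing. None of these quantities depends on the payoff.

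\begin{lemma}\label{lem:Lip}
The functions $\Theta$ and $\eta$ are locally Lipschitz, and $\eta$ is nondecreasing.
\end{lemma}

\begin{proof}
If $\Theta(x)<n$, then $u<u_n$ near $x$. Hence $\Theta$ is bounded on any compact interval $J$, say by $n$. Put $c=\min_J(u_{n+1}-u_n)>0$. By concavity in $\theta$, for $x,y\in J$ we have
\[
c\,|\Theta(x)-\Theta(y)|\leq|u_{\Theta(x)}(x)-u_{\Theta(y)}(x)|\leq|u(x)-u(y)|+|u_{\Theta(y)}(y)-u_{\Theta(y)}(x)| .
\]
Lemma \ref{lem:u}(C) now gives the claim for $\Theta$. The claims for $\eta$ follow from $0\leq\eta(y)-\eta(x)\leq\Theta(y)-\min_{[x,y]}\Theta$ for $x<y$.
\end{proof}

For $\theta>r$ the function $\tilde\psi_\theta$ need not be $r$-superharmonic for $X$. The next lemma, which is the core of our argument, modifies it so that it is.

\begin{lemma}\label{lem:key}
Assume that $p<\infty$ and fix $\theta\geq r$. Put $w(x)=u_{\eta(x)}(x)$ and
\[
v=\begin{cases}
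u&\text{on }\{\eta\leq\theta\},\\[2pt]
u_\theta+\dfrac{\theta}{\eta}\,(u-w)&\text{on }\{\eta\geq\theta\}.
\end{cases}
\]
Then $v$ is positive and locally Lipschitz, and $F=\exp\int v$ satisfies $\G_rF\leq0$ almost everywhere. Moreover, $v\leq p\,u_\theta$ on $\I$ and $v\geq u_\theta$ on $\{\eta\geq\theta\}$.
\end{lemma}

\begin{proof}
The two formulas agree where $\eta=\theta$, so $v$ is locally Lipschitz by Lemmas \ref{lem:u}(C) and \ref{lem:Lip}. Put $t=\theta/\eta$ and $D=u-w$. Since $\eta\leq\Theta$, we have $D\geq0$. This gives the lower bound and the positivity of $v$.

For the upper bound we use $\Theta\leq p\eta$. If $\eta(x)\leq\theta$, then $v(x)=u(x)\leq u_{p\theta}(x)$. If $\eta(x)\geq\theta$, then Lemma \ref{lem:u}(B) gives
\[
t(x)D(x)\leq\theta\,\frac{u_{p\eta(x)}(x)-u_{\eta(x)}(x)}{\eta(x)}\leq u_{p\theta}(x)-u_\theta(x).
\]
Hence $v\leq u_{p\theta}\leq p\,u_\theta$ everywhere.

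By \eqref{eq:log} it remains to show that $\R v\leq r+\K v$ almost everywhere. The set $\{\eta\leq\theta\}$ is empty or an interval with left endpoint $a$, and in its interior equality holds by \eqref{eq:Ric}. Let $x$ be a point with $\eta(x)>\theta$ at which $\eta$ and $w$ are differentiable. Substituting $v=u_\theta+tD$ and $u=w+D$ into the definition of $\R$ gives, at $x$,
\[
\R v=\theta+t(\R u-\R w)+\tfrac12\sigma^2\big[t'D+2tD(u_\theta-w)+(t^2-t)D^2\big].
\]
Each term in the bracket is nonpositive, because $t'\leq0$, $u_\theta\leq w$ and $0<t<1$. Furthermore $w(y)\geq u_{\eta(x)}(y)$ for $y\geq x$, with equality at $y=x$. Comparing derivatives gives $(\R w)(x)\geq\eta(x)$. Since $t\eta=\theta$, equation \eqref{eq:Ric} yields
\begin{equation}\label{eq:Rv}
(\R v)(x)\leq t(x)\big(r+(\K u)(x)\big).
\end{equation}

Next we claim that $v(y)\geq t(x)u(y)$ for all $y\leq x$. This is clear if $\eta(y)\leq\theta$. Otherwise $u_\theta(y)\geq t(y)w(y)$ by Lemma \ref{lem:u}(B), and so $v(y)\geq t(y)u(y)\geq t(x)u(y)$. The monotonicity of $\K$ and \eqref{eq:Kconc} now give $(\K v)(x)\geq t(x)(\K u)(x)$. Together with \eqref{eq:Rv} and $t(x)<1$, this completes the proof.
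\end{proof}

When $\Theta$ is nondecreasing we have $D=0$, and $F$ is obtained by pasting $\psi$ and $\tilde\psi_\theta$ where $\Theta$ crosses the level $\theta$. In general the term $tD$ compensates for later declines of $\Theta$.

\section{The Representation Theorem}

By \eqref{eq:Laplace}, the supremum of the expected payoffs of the threshold rules $\tau_y$ from the initial state $x$ is
\[
U(x)=\psi(x)\sup_{y\geq x}\frac{g(y)}{\psi(y)} .
\]
Clearly $g^+\leq U\leq V$ and $U>0$. We need three auxiliary results before comparing $V$ with $U$. The first one shows that the thresholds of the diffusion leave no gaps.

\begin{lemma}\label{lem:thr}
Let $g$ be admissible and $\theta\in\Lambda$. Then $g(x_\theta)>0$, and $g/\tilde\psi_\theta$ is maximal at $x_\theta$ and nonincreasing on $[x_\theta,b)$. The map $\theta\mapsto x_\theta$ is nonincreasing, and every point of the interval $[x_{\theta+},x_{\theta-}]$ between its one-sided limits maximizes $g/\tilde\psi_\theta$ over $\I$.
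\end{lemma}

\begin{proof}
The first claims follow by comparing $\tilde\tau_{x_\theta}$ with the other rules $\tilde\tau_y$ by means of \eqref{eq:FK}. If $\theta<\theta'$, then $\tilde\psi_\theta/\tilde\psi_{\theta'}$ is strictly decreasing. So $g/\tilde\psi_{\theta'}$ is strictly decreasing on $[x_\theta,b)$, and $x_{\theta'}\leq x_\theta$. In particular $x_{\theta\pm}\in\I$. Since $\tilde\psi_\theta(x)$ is jointly continuous, both points maximize $g/\tilde\psi_\theta$. Letting $\theta'\downarrow\theta$ shows that $g/\tilde\psi_\theta$ is nonincreasing on $[x_{\theta+},b)$. It is therefore constant on $[x_{\theta+},x_{\theta-}]$.
\end{proof}

The second result is contained in Lemma 3.1 of \citet{AMR} for their model. We prove it in our setting with the change of variables of \citet{DK}.

\begin{lemma}\label{lem:sand}
If $g$ is a payoff and $\tilde V_r(x)=g(x)$, then $V(x)=g(x)$.
\end{lemma}

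\begin{proof}
Regard $G=g^+/\tilde\varphi_r$ as a function of the increasing variable $\tilde\psi_r/\tilde\varphi_r$. Under this transformation the solutions of $\A h=rh$ become the affine functions. For $y_1<x<y_2$, stopping $\tilde X$ on its exit from $(y_1,y_2)$ yields at most $g(x)$. Hence, at the point corresponding to $x$, the function $G$ lies above every chord that spans this point, and so it has an affine majorant touching it there. This gives a solution of $\A h=rh$ with $h\geq g^+$ and $h(x)=g(x)$.

Since $g$ is nondecreasing, $h'(x)\geq0$. Since $h\geq0$, the function $h'/S'$ is nondecreasing. If $h'\geq0$ on $\I$, put $f=h$. Otherwise choose a zero $\xi\leq x$ of $h'$ and put $f(y)=h(y\vee\xi)$. In both cases $f$ is nondecreasing, $f'$ is locally Lipschitz, $f\geq g^+$ and $f(x)=g(x)$. Moreover $\G_rf\leq\A f-rf\leq0$ almost everywhere, so Lemma \ref{lem:ver} applies.
\end{proof}

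The third result supplies the capped payoffs used in our lower bounds.

\begin{lemma}\label{lem:cap}
Let $f\in C^2(\I)$ be strictly increasing with a zero $x_0$, and let $d\in(x_0,b)$. Assume that for each $\theta\geq r$ the function $\A f-\theta f$ is either positive on $\I$, or strictly decreasing and positive at $x_0$. Then $g=f\wedge f(d)$ is admissible with $\theta_0=r$, and it satisfies {\rm(S)} if $\lambda<\infty$.
\end{lemma}

\begin{proof}
Condition (S) holds with $\mathcal{N}=\{d\}$. Here $\hat x_\theta$ is the zero of $\A f-\theta f$ in $(x_0,d)$ if there is one, and $\hat x_\theta=d$ otherwise.

The ratio $g/\tilde\psi_\theta$ attains its maximum $M>0$ at some $x_\theta\in(x_0,d]$. The rule $\tilde\tau_{x_\theta}$ is optimal from $x\leq x_\theta$ by Lemma \ref{lem:ver} applied to $M\tilde\psi_\theta$, and from $x\geq d$ because $g$ is maximal there. Suppose that $x_\theta<d$. The first and second order conditions show that $f$ and $M\tilde\psi_\theta$ are tangent at $x_\theta$, and that $\A f-\theta f\leq0$ at $x_\theta$ and hence on $[x_\theta,b)$. Lemma \ref{lem:ver} then applies to the function equal to $M\tilde\psi_\theta$ below $x_\theta$ and to $f$ above it. This function dominates $g^+$, so $\tilde V_\theta=g$ on $[x_\theta,d]$.
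\end{proof}

Put $C(1)=1$, $C(\infty)=2$ and, for $1<p<\infty$,
\begin{equation}\label{eq:C}
C(p)=1+\max_{0\leq s\leq1}\big(s^{1/p}-s\big)=1+(p-1)\,p^{-p/(p-1)} .
\end{equation}
We can now state our main result.

\begin{theorem}\label{thm:main}
Assume {\rm(B1)--(B3)}, and let $\Theta$ and $p$ be given by \eqref{eq:Theta} and \eqref{eq:p}.
\begin{enumerate}
\item[(A)] For every admissible payoff,
\[
U(x)\leq V(x)\leq C(p)\,U(x),\qquad x\in\I .
\]
\item[(B)] The identity $V=U$ holds for every admissible payoff if and only if $\Theta$ is nondecreasing. If $\Theta$ is not nondecreasing and $\lambda<\infty$, it fails even for an admissible payoff satisfying {\rm(S)}.
\item[(C)] Let $\Theta$ be nondecreasing, let $g$ be admissible, and assume that $\sup_\I\Theta>\theta_0$. Then there is an $x^*\in\I$ such that $\tau_{x^*}$ is optimal from every initial state, and
\[
V(x)=\psi(x)\sup_{y\geq x}\frac{g(y)}{\psi(y)}=
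\begin{cases}
g(x),&x\geq x^*,\\
g(x^*)\psi(x)/\psi(x^*),&x<x^*.
\end{cases}
\]
The point $x^*$ maximizes both $g/\psi$ and $g/\tilde\psi_{\theta^*}$, where $\theta^*=\Theta(x^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(A) Fix $x$ with $U(x)<\infty$. By the definition of $U$,
\begin{equation}\label{eq:right}
g^+(y)\leq U(x)\frac{\psi(y)}{\psi(x)}
\end{equation}
for $y\geq x$, while $g^+(y)\leq U(x)$ for $y\leq x$. Hence $V(x)\leq2U(x)$ by Lemma \ref{lem:ver}, and we may assume that $p<\infty$. There are three cases.

\emph{Case 1: $x\leq x_\theta$ for all $\theta\in\Lambda$.} Fix $\theta_1\in\Lambda$ and $y<x$. Since $\Theta$ is continuous and less than $r+\lambda$, there is a $\theta\in[\theta_1,r+\lambda)$ with $\Theta\leq\theta$ on $[y,x_{\theta_1}]$. Then $x\leq x_\theta\leq x_{\theta_1}$ and $u\leq u_\theta$ on $[y,x_\theta]$, so that
\[
g^+(y)\leq g(x_\theta)\frac{\tilde\psi_\theta(y)}{\tilde\psi_\theta(x_\theta)}\leq g(x_\theta)\frac{\psi(y)}{\psi(x_\theta)}\leq U(x)\frac{\psi(y)}{\psi(x)} .
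\]
Thus \eqref{eq:right} holds on all of $\I$, and $V(x)=U(x)$ by Lemma \ref{lem:ver}.

\emph{Case 2: $x\geq x_\theta$ for all $\theta\in\Lambda$.} Then $\theta_0=r$, and $\tilde V_\theta(x)=g(x)$ for all $\theta\in\Lambda$. Monotone convergence as $\theta\downarrow r$ gives $\tilde V_r(x)=g(x)$. By Lemma \ref{lem:sand}, $V(x)=g(x)=U(x)$.

\emph{Case 3: $x_{\theta''}<x<x_{\theta'}$ for some $\theta',\theta''\in\Lambda$.} Put $\theta=\sup\{\zeta\in\Lambda:x_\zeta>x\}$. Then $\theta\in\Lambda$ and $x\in[x_{\theta+},x_{\theta-}]$, so Lemma \ref{lem:thr} gives
\begin{equation}\label{eq:tangent}
g^+(y)\leq g(x)\exp\Big(\int_x^yu_\theta\Big)\leq U(x)\exp\Big(\int_x^yu_\theta\Big),\qquad y\in\I .
\end{equation}
If $\eta(x)\leq\theta$, put $F=\psi/\psi(x)$. If $\eta(x)>\theta$, let $F$ be the function of Lemma \ref{lem:key}, normalized by $F(x)=1$. In both cases $g^+\leq U(x)F$ on $[x,b)$. This is \eqref{eq:right} in the first case, and it follows from \eqref{eq:tangent} and $v\geq u_\theta$ in the second. In both cases we also have $F'/F=v\leq p\,u_\theta$ on $(a,x]$. Since $F\leq1$ there, \eqref{eq:tangent} and \eqref{eq:C} give
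\[
g^+(y)\leq U(x)F(y)^{1/p}\leq U(x)\big(F(y)+C(p)-1\big),\qquad y\leq x .
\]
So $g^+\leq U(x)(F+C(p)-1)$ on $\I$. As $\G_rF\leq0$ almost everywhere, Lemma \ref{lem:ver} yields $V(x)\leq C(p)U(x)$.

\medskip
(B) If $\Theta$ is nondecreasing, then $p=1$ and (A) gives $V=U$. Conversely, suppose that $y_1<y_2$ and $\Theta(y_1)>\beta>\Theta(y_2)$. Then $\beta>r$, and the derivative of $\tilde\psi_\beta/\psi$ is negative at $y_1$ and positive at $y_2$. Put
\[
f=\tilde\psi_\beta-\varepsilon\tilde\varphi_r,\qquad h=f/\psi,
\]
with $\varepsilon>0$ so small that $f(y_1)>0$ and $h'(y_1)<0<h'(y_2)$. The function $f$ is strictly increasing and has a zero $x_0<y_1$. Moreover,
\[
\A f-\theta f=(\beta-\theta)\tilde\psi_\beta+\varepsilon(\theta-r)\tilde\varphi_r .
\]
This function is positive if $r\leq\theta\leq\beta$ and strictly decreasing if $\theta>\beta$. At $x_0$ it equals $(\beta-r)\tilde\psi_\beta(x_0)>0$. Hence $f$ satisfies the hypotheses of Lemma \ref{lem:cap}.

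By Sard's theorem, $h$ has a regular value $H$ with $0<\min_{[y_1,y_2]}h<H<h(y_1)\wedge h(y_2)$. Let $(c,d)$ be a component of $\{y\in[y_1,y_2]:h(y)<H\}$. Then $h(c)=h(d)=H$ and $h'(c)<0$, so $h>H$ on some interval $(c-\delta,c)$. Take $g=f\wedge f(d)$. This payoff is admissible, and it satisfies (S) if $\lambda<\infty$. Since $g/\psi\leq H$ on $[c,b)$, we have $U(c)=H\psi(c)$.

Start $X$ at $c$. Then $X_t-c\leq\int_0^t\mu(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s$. As $\sigma(c)>0$, a time change and the law of the iterated logarithm show that the right side is negative at arbitrarily small times. By right continuity, $X$ visits $(c-\delta,c)$ before $\tau_d$ almost surely. So there is a compact interval $B\subset(c-\delta,c)$ whose hitting time $\tau_B$ satisfies $\mathbb{P}_c(\tau_B<\tau_d)>0$. We have $g>H\psi$ on $B$ and $g(d)=H\psi(d)$. With $\tau=\tau_B\wedge\tau_d$, Lemma \ref{lem:ver} therefore gives
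\[
V(c)\geq\E_c[e^{-r\tau}g(X_\tau)]>H\,\E_c[e^{-r\tau}\psi(X_\tau)]=H\psi(c)=U(c).
\]

\medskip
(C) The function $\theta\mapsto\Theta(x_\theta)-\theta$ is strictly decreasing on $\Lambda$. For any $\theta_1\in\Lambda$ it is nonpositive at $\theta_1\vee\Theta(x_{\theta_1})\in\Lambda$. Put $\theta^*=\inf\{\theta\in\Lambda:\Theta(x_\theta)\leq\theta\}$.

If $\theta^*>\theta_0$, then $\Theta(x_{\theta^*+})\leq\theta^*\leq\Theta(x_{\theta^*-})$, and we choose $x^*\in[x_{\theta^*+},x_{\theta^*-}]$ with $\Theta(x^*)=\theta^*$. If $\theta^*=\theta_0$, then $\Theta(x_\theta)\leq\theta$ on $\Lambda$, and we put $x^*=\lim_{\theta\downarrow\theta_0}x_\theta$. The assumption $\sup\Theta>\theta_0$ excludes $x^*=b$. Hence in this case $\theta_0=r$ and $\Theta(x^*)=r=\theta^*$.

In either case $x_\theta\leq x^*$ for all $\theta>\theta^*$. By Lemma \ref{lem:thr} and continuity in $\theta$, the ratio $g/\tilde\psi_{\theta^*}$ has a positive maximum at $x^*$ and is nonincreasing on $[x^*,b)$. The ratio $\tilde\psi_{\theta^*}/\psi$ has the same two properties, because $\Theta\leq\theta^*$ below $x^*$ and $\Theta\geq\theta^*$ above it. Both ratios are positive on $[x^*,b)$, so their product $g/\psi$ has these properties too. Thus $U$ is the expected payoff of $\tau_{x^*}$, and $V=U$ by (A).
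\end{proof}

Part (B) identifies the jump diffusions to which the threshold formula can be transferred for the whole class of admissible payoffs. A particular payoff may of course have a threshold solution when $\Theta$ is not monotone. If $\theta_0=r$, the condition $\sup\Theta>\theta_0$ in part (C) only excludes the absence of jumps, since $\Theta\equiv r$ forces $\K u\equiv0$ by \eqref{eq:Ric}. Part (A) also gives a bound which requires no knowledge of $\Theta$.

\begin{corollary}\label{cor:lambda}
If $\lambda<\infty$ and the payoff is admissible, then
\[
U\leq V\leq C(1+\lambda/r)\,U\leq\Big(1+\frac{\lambda}{er}\Big)U .
\]
\end{corollary}

\begin{proof}
We have $p\leq1+\lambda/r$, and $C$ is increasing by \eqref{eq:C}. For $q>1$ the inequality $\log q\geq1-1/q$ gives $C(q)\leq1+(q-1)/e$.
\end{proof}

We do not claim that Corollary \ref{cor:lambda} is sharp as a function of $\lambda/r$. As a function of $p$, however, the constant cannot be improved, even for a capped call and a Brownian motion with drift.

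\begin{theorem}\label{thm:sharp}
Let $1<p<\infty$ and $C<C(p)$. There are a rate $r>0$, a model on $\I=\mathbb{R}$ with constant $\mu$ and $\sigma$, finite $\lambda$ and Lipschitz $\gamma$, and an admissible payoff satisfying {\rm(S)}, such that $\sup_{x\leq y}\Theta(x)/\Theta(y)=p$ and $V(0)>C\,U(0)$.
\end{theorem}

\begin{proof}
We prescribe $\psi$ and choose the jumps to match it. Let $\varepsilon\in(0,\frac12)$ be small, let $r\in(0,\frac12]$, and take $\mu=1$ and $\sigma^2=2\varepsilon$. Then $u_\theta$ is the positive root of $\varepsilon k^2+k=\theta$. Let $q\in(1,p)$ solve $\varepsilon q^2+q=p(1+\varepsilon)$, so that $q\to p$ as $\varepsilon\to0$. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and put
\[
u(x)=1+(q-1)\chi(x/\sqrt\varepsilon),\qquad\psi(x)=\exp\int_0^xu,\qquad\kappa=\varepsilon(u'+u^2)+u-r .
\]
Since $\varepsilon u'=O(\sqrt\varepsilon)$, we have $0<\kappa<2p$ for small $\varepsilon$, uniformly in $r$. Let $\mathcal{S}$ be a single point of mass $\lambda=2p/\varepsilon$, and define $\gamma$ by
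\[
\psi(x+\gamma(x))=\big(1-\kappa(x)/\lambda\big)\psi(x).
\]
The function $\gamma$ is smooth and constant near $-\infty$ and near $+\infty$, so it is Lipschitz. Since $u\geq1$, we have $-2\varepsilon\leq\log(1-\varepsilon)\leq\gamma<0$. By construction $\K u=\kappa=\R u-r$, so $\psi$ is the solution of Theorem \ref{thm:psi}. The implied rate $\Theta=\varepsilon u^2+u$ decreases from $p(1+\varepsilon)$ to $1+\varepsilon$, as required.

Let $d=\log(1/\varepsilon)$ and $g(x)=e^{x\wedge d}-\varepsilon$. Lemma \ref{lem:cap} applies to $f(x)=e^x-\varepsilon$, because $\A f-\theta f=(1+\varepsilon-\theta)e^x+\theta\varepsilon$. As $\psi(x)=e^x$ for $x\geq0$, we have $0<U(0)\leq1$.

Put $\ell=-(\log p)/(p-1)$, so that $e^\ell-e^{p\ell}=C(p)-1$, and let $\tau$ be the exit time of $X$ from $(\ell,d)$. An exit is forced by a unit time interval in which there is no jump and $\sigma W$ increases by more than $d-\ell$. Hence $\E_0[\tau]$ has a finite bound independent of $r$, and we choose $r$ so small that $\E_0[e^{-r\tau}]\geq1-\varepsilon$. By Lemma \ref{lem:ver}, $\E_0[e^{-r\tau}\psi(X_\tau)]=1$, and therefore $\E_0[e^{-r\tau};X_\tau=d]\leq\varepsilon$. If $X_\tau\neq d$, then $X_\tau\in[\ell-2\varepsilon,\ell]$, and for small $\varepsilon$
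\[
e^{X_\tau}-\psi(X_\tau)\geq c_\varepsilon:=e^{\ell-2\varepsilon}-e^{q(\ell+\sqrt\varepsilon)}>0 .
\]
Consequently
\[
V(0)\geq1-\varepsilon+\E_0\big[e^{-r\tau}\big(e^{X_\tau}-\psi(X_\tau)\big)\big]\geq1-\varepsilon+(1-2\varepsilon)c_\varepsilon .
\]
The right side tends to $C(p)$ as $\varepsilon\to0$.
\end{proof}

\section{Conditions for Monotonicity}

The rate $\Theta$ is defined through $\psi$, which is rarely available in closed form. In this section we give sufficient conditions for its monotonicity which involve only $\gamma$ and the associated diffusion.

\begin{theorem}\label{thm:mono}
Assume that, for $\nu$-almost every $z$ and all $\theta\in[r,r+\lambda)$, the function
\begin{equation}\label{eq:rec}
x\mapsto\frac{\tilde\psi_\theta(x+\gamma(x,z))}{\tilde\psi_\theta(x)}=\E_{x+\gamma(x,z)}\big[e^{-\theta\tilde\tau_x}\big]
\end{equation}
is nonincreasing. Then $\Theta$ is nondecreasing, and $V=U$ for every admissible payoff.
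\end{theorem}

\begin{proof}
Let $k_n$ and $v_n$ be as in \eqref{eq:iter}, and define $\Theta_n$ by $u_{\Theta_n(x)}(x)=v_n(x)$. Then $r\leq\Theta_n\uparrow\Theta$. The function $k_0$ is constant. It therefore suffices to show that if $k_n$ is nondecreasing in $x$, then so are $\Theta_n$ and $k_{n+1}$.

Suppose that $\Theta_n(x)>\theta>0$. Then $k_n(x)>\theta$, since otherwise $k_n\leq\theta$ on $(a,x]$ and Lemma \ref{lem:u}(A) would give $v_n(x)\leq u_\theta(x)$. At any zero of $v_n-u_\theta$ in $(x,b)$, the derivative of this difference is $2(k_n-\theta)/\sigma^2>0$. The difference is positive at $x$, so it cannot have a first zero there. Hence $\Theta_n>\theta$ on $[x,b)$, which shows that $\Theta_n$ is nondecreasing.

Now let $x<x'$, let $z$ be as in the hypothesis, and put $J=[x+\gamma(x,z),x]$ and $J'=[x'+\gamma(x',z),x']$. We claim that $\int_{J'}v_n\geq\int_Jv_n$. This is clear if $J\subseteq J'$. Otherwise $J'\setminus J\subset(x,b)$ and $J\setminus J'\subset(a,x]$. For $\theta=\Theta_n(x)$ we have $v_n\geq u_\theta$ on the first set and $v_n\leq u_\theta$ on the second. Therefore
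\[
\int_{J'}v_n-\int_Jv_n\geq\int_{J'}u_\theta-\int_Ju_\theta\geq0,
\]
where the last inequality is the hypothesis on \eqref{eq:rec}. It follows that $k_{n+1}(x')\geq k_{n+1}(x)$.
\end{proof}

The expectation in \eqref{eq:rec} is the Laplace transform of the time the diffusion needs to make up for a loss suffered at $x$. Theorem \ref{thm:mono} thus applies when recovery is no faster at higher states. The following version can be read directly from the coefficients.

\begin{corollary}\label{cor:coef}
Assume that $\sigma\in C^1(\I)$, that $\mu/\sigma-\sigma'/2$ is nonincreasing, and that
\[
x\mapsto\int_{x+\gamma(x,z)}^x\frac{dy}{\sigma(y)}
\]
is nondecreasing for $\nu$-almost every $z$. Then $\Theta$ is nondecreasing, and $V=U$ for every admissible payoff.
\end{corollary}

\begin{proof}
The monotonicity of \eqref{eq:rec} is unaffected by the change of variable $x\mapsto\int^xdy/\sigma(y)$. In verifying it we may therefore assume that $\sigma=1$, that $\mu$ is nonincreasing, and that $|\gamma(\cdot,z)|$ is nondecreasing. For $\delta>0$ the function $f=\tilde\psi_\theta(\cdot+\delta)$ satisfies
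\[
(\A f)(x)-\theta f(x)=\big(\mu(x)-\mu(x+\delta)\big)f'(x)\geq0,\qquad a<x<b-\delta .
\]
If $x<y<b-\delta$, then $e^{-\theta t}f(\tilde X_t)$ is a bounded submartingale up to time $\tilde\tau_y$. Hence $f(x)/f(y)\leq\tilde\psi_\theta(x)/\tilde\psi_\theta(y)$, and letting $x\uparrow y$ gives $u_\theta(y+\delta)\geq u_\theta(y)$. So $u_\theta$ is nondecreasing, and the function in \eqref{eq:rec}, which equals $\exp(-\int_0^{|\gamma(x,z)|}u_\theta(x-s)\,ds)$, is nonincreasing.
\end{proof}

\section{Explicit Illustrations}

If $\mu$, $\sigma$ and $\gamma$ do not depend on the state, then $\psi$ is an exponential and $\Theta$ is constant. Threshold optimality for log-concave payoffs in this L\'evy case is due to \citet{HLY}. We therefore concentrate on state dependent models.

\subsection{Mean Reverting Dynamics}

Let $\sigma_0>0$ and $c_1\geq0$, and consider the following three specifications.
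\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Model&$\I$&$\mu(x)$&$\sigma(x)$&$\gamma(x,z)$\\
\hline
Ornstein--Uhlenbeck&$\mathbb{R}$&$c_0-c_1x$&$\sigma_0$&$-z$\\
Logistic&$(0,\infty)$&$x(c_0-c_1x)$&$\sigma_0x$&$-zx$\\
Square root, $2c_0\geq\sigma_0^2$&$(0,\infty)$&$c_0-c_1x$&$\sigma_0\sqrt x$&$-zx$\\
\hline
\end{tabular}
\end{center}
In the first model $\nu$ is any nonzero measure on $(0,\infty)$ with $\int1\wedge z\,\nu(dz)<\infty$. In the other two it is any finite nonzero measure on $(0,1)$, and (B3) follows by restarting the diffusion after each jump. The function $\mu/\sigma-\sigma'/2$ equals, respectively,
\[
\frac{c_0-c_1x}{\sigma_0},\qquad\frac{c_0-c_1x}{\sigma_0}-\frac{\sigma_0}{2},\qquad\frac{c_0-\sigma_0^2/4}{\sigma_0\sqrt x}-\frac{c_1\sqrt x}{\sigma_0},
\]
and the integral in Corollary \ref{cor:coef} equals
\[
\frac{z}{\sigma_0},\qquad-\frac{\log(1-z)}{\sigma_0},\qquad\frac{2\sqrt x\,(1-\sqrt{1-z})}{\sigma_0}.
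\]
Hence $\Theta$ is nondecreasing in all three models. By Theorem \ref{thm:main}(C), a threshold rule is optimal for every payoff that is admissible with $\theta_0=r$. No condition on the support of $\nu$ is needed, and no integro-differential equation has to be solved to reach this conclusion.

\subsection{Arithmetic Dynamics with State Dependent Jumps}

Theorem 4.1 of \citet{AMR} asserts that $V=U$ if the boundaries are natural, a smooth $\psi$ exists, (S) holds, and at least one of the following conditions is met:
\begin{itemize}
\item[(i)] $\G_rg$ changes sign exactly once, from positive to negative, at a point of $[\hat x_{r+\lambda},\hat x_r]$;
\item[(ii)] $\nu(\{z:x+\gamma(x,z)<x_0\})>0$ for every $x$ between the optimal thresholds of $\tilde X$ at the rates $r+\lambda$ and $r$.
\end{itemize}
We show that even both conditions together are insufficient. Take $\I=\mathbb{R}$, $\sigma^2=2$, $\mu=9$, $r=10$ and $g(x)=x$. Let $\mathcal{S}=\{1,2\}$ with $\nu(\{1\})=19$ and $\nu(\{2\})=1$, and put
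\[
\rho(x)=1\wedge100|x-0.8|,\qquad\gamma(x,1)=-\tfrac15\rho(x),\qquad\gamma(x,2)=-5+\tfrac{19}{5}\rho(x).
\]
The coefficients are bounded and Lipschitz, and $\int\gamma(x,z)\,\nu(dz)=-5$ for every $x$. The expected loss is thus constant, but near $0.8$ it is concentrated in the rare jump.

The boundaries are natural, and $\psi$ exists by Theorem \ref{thm:psi}. Since $\A g-\theta g=9-\theta x$, condition (S) holds with $x_0=0$, $\hat x_{r+\lambda}=0.3$ and $\hat x_r=0.9$. Since $\G_rg=4-10x$, condition (i) holds. The number $u_\theta$ is the positive root of $k^2+9k=\theta$, and the optimal threshold of $\tilde X$ is $1/u_\theta$. In particular $u_r=1$, so these thresholds are at most $1$. As $\gamma(x,2)\leq-1.2$, condition (ii) holds as well.

We first compute $U(0.8)$. Outside $J=(0.79,0.81)$ we have
\[
\K u\geq\K u_r=19(1-e^{-0.2})+1-e^{-1.2}>4 .
\]
Lemma \ref{lem:u}(A) and \eqref{eq:iter} give $u\geq v_1\geq u_{14}>1.35$ on $(-\infty,0.79]$. Equation \eqref{eq:Ric} reads $u'=10+\K u-u^2-9u$. Wherever $u\leq1.35$ we have $u^2+9u<14$, so at such points $u'>-4$ inside $J$ and $u'>0$ outside $J$. It follows that $u\geq1.35-0.08=1.27$ on $\mathbb{R}$. Thus $u(x)>1/x$ for $x\geq0.8$, the ratio $x/\psi(x)$ is decreasing there, and $U(0.8)=0.8$.

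Now choose $f\in C^2(\mathbb{R})$ with compact support in $(0,\infty)$ such that $0\leq f\leq g^+$ and $f=g$ near $0.8$. The function $\G_rf$ is bounded and continuous. Since $\gamma(0.8,1)=0$ and $\gamma(0.8,2)=-5$,
\[
(\G_rf)(0.8)=9-8-0.8>0 .
\]
Dynkin's formula therefore gives, for small $t>0$,
\[
V(0.8)\geq\E_{0.8}[e^{-rt}f(X_t)]>0.8=U(0.8).
\]

The proof in \citet{AMR} checks the sign of $\G_r$ applied to the payoff, or to a modification of it. What is needed is the sign of $\G_r$ applied to the candidate value, and the two differ in the stopping region because the operator is nonlocal. Corollary \ref{cor:lambda} does apply to this example and gives $V\leq C(3)U<1.39\,U$.

\section{Conclusions}

We have considered nondegenerate diffusions with continuous coefficients, unattainable boundaries and downward jumps of finite variation. For these processes a smooth increasing fundamental solution always exists. The threshold formula gives the value for all admissible payoffs exactly when the implied discount rate is nondecreasing. Otherwise its error is bounded in terms of the largest relative fall of that rate, with a sharp constant.

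Two questions remain. The first is to find the best constant when only $\lambda/r$ is known. The second concerns jumps of unbounded variation. These must be compensated, so that the operator $\K$ loses its monotonicity and the construction of Lemma \ref{lem:key} no longer applies as it stands.

\end{document}
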